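# Recursive temporal difference learning erases loops: the limit law and the time to collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular temporal difference (TD) learning evaluates a policy in the empirical Markov reward process. Mou and Qian showed that this model gives reliable values even when it approximates the true process poorly. We ask what else it gets right, and what it becomes when it is used as a simulator and refitted on its own trajectories. For every finite absorbing process and every sample size, repeated refitting ends in a deterministic model whose trajectory is distributed exactly as the *loop erasure* of a true trajectory. With several initial states, the limit is Wilson's random forest. As a consequence, a bounded path statistic has an unbiased plug-in estimate precisely when loop erasure preserves its mean. With $n$ trajectories per generation and horizon $h$, the worst-case time to collapse is asymptotically $8n\log h$, whatever the number of states. The corresponding constant for acyclic processes is one.

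## 1 Introduction

Batch TD fits a Markov reward process (MRP) to the observed transitions and reports the value of the fitted process. If most states are seen once or never, the fitted kernel is far from the truth. Mou and Qian (2024) proved that its value at a well-visited target is accurate nonetheless. Up to an exponentially small correction, TD averages the Monte Carlo (MC) estimate over all ways of reassembling the transitions into trajectories.

A fitted model is often used for more than one value. It is queried for return distributions and failure probabilities, and it generates data for later models. Which features of the true trajectories does it preserve without coverage? A direct test is to fit, simulate, fit again, and see what survives.

For a single categorical distribution this recursion is the Wright–Fisher chain. It freezes at one outcome, distributed as a draw from the original law. Since TD is unbiased at an initial state, one might expect an MRP to freeze at a typical trajectory. Our main result, Theorem 1, gives a different answer:

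$$
\text{trajectory of the final model}\ \overset{d}{=}\ \text{loop erasure of a true trajectory}. \tag{1}
$$

The identity is exact at every sample size and needs no coverage condition. The TD value is unbiased in every generation, yet it converges almost surely to a return from which all loops have been removed.

We also determine how long this takes. If $\tau$ is the generation at which the model freezes, Theorem 2 gives

$$
\mathbb P(\tau>t)\ \lesssim\ h\,\exp\Big\{-\frac{t}{(8+o(1))\,n}\Big\}. \tag{2}
$$

Theorem 3 shows that, from a common initial state, the constant $8$ is attained by *every* MRP with a reachable cycle.

Section 2 defines the recursion and proves a conservation law for one generation. Section 3 states the limit law, its statistical consequences and the upper bound on $\tau$. Section 4 gives the lower bounds. The proofs are in Section 5, with routine estimates in the appendices.

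### 1.1 Additional related work

**TD as a conditional average.** Grünewälder and Obermayer (2011) relate TD to the Rao–Blackwellization of MC, and Cheikhi and Russo (2023) compare the asymptotic variances. Mou and Qian (2024) treat cyclic processes in finite samples. We use their labelled bag of transitions and its uniform reassembly. Conditioning on transition counts goes back to Whittle (1955), and loop-deletion formulas under this conditioning appear in arXiv:2612.42987. These works concern a single fit.

**Recursive training.** Crutchfield and Whalen (2012) introduced repeated refitting of finite-state processes and studied it mainly by simulation. Shumailov et al. (2024), Seddik et al. (2024) and Borkar (2025) prove collapse for distributions refitted from independent draws. Suresh et al. (2024) obtain rates for discrete and Gaussian families, and examine higher-order text models experimentally. Their half-moment bound for a product of Gamma variables is the mechanism in our one-state example. Benati et al. (2025) study first extinction times, and Riis (2026) studies drift and selection in $k$-gram models. We know of no earlier limit law or sharp collapse rate for general absorbing chains with cycles.

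**Trees and loop erasure.** Our combinatorial tools are classical. They are the BEST correspondence between Euler circuits and trees (van Aardenne-Ehrenfest and de Bruijn, 1951), used for sequence shuffling by Kandel et al. (1996), and the last-exit tree chain (Anantharam and Tsoucas, 1989; Broder, 1989; Aldous, 1990). Pemantle (1991) and Wilson (1996) identified the branches of random spanning trees with loop-erased walks.

## 2 Problem setup and one-generation guarantees

### 2.1 The empirical model and its refitting

Let $\mathcal S$ be a finite state set and $\varnothing$ a terminal state. A *transition* $e=(s,r,s')$ consists of a state, a reward in $[-1,1]$ and a successor. A kernel $K$ specifies the law $K_s$ of the transition leaving each $s\in\mathcal S$. We assume only that $\varnothing$ is reachable from every state. A trajectory $\gamma=(e_0,\dots,e_{T-1})$ runs until termination, and $V_K(s)$ is its expected total reward from $s$. A self-transition counts as a cycle.

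Fix initial states $x_1,\dots,x_n$, not necessarily distinct, and put

$$
A=\{x_1,\dots,x_n\},\qquad h=\frac1n\sum_{i=1}^n\mathbb E^K_{x_i}T .
$$

Random initial states can be handled by conditioning on them. Alternatively, one can add a root state whose successor has the initial distribution, which is then refitted too.

Draw independent trajectories $\gamma_i$ from $x_i$. Let $N_s$ be the total number of visits to $s$, and $\mathcal O=\{s:N_s>0\}$. The empirical kernel $\widehat K_s$ is uniform on the $N_s$ transitions observed at $s$. It is an absorbing kernel on $\mathcal O$, and $V_{\widehat K}$ is the TD estimator. Label the transitions at each state in a uniformly random order. The *bag* $\mathcal T$ records the labelled transitions and forgets how they were joined.

Set $K^0=K$, and let $K^{t+1}$ be the empirical kernel of $n$ trajectories drawn from $K^t$ with the same initial states. The *collapse time* is

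$$
\tau=\min\{t\ge1:\text{ every row of }K^t\text{ is a point mass}\}.
$$

From time $\tau$ on, the model is a fixed union of self-avoiding paths from $A$ to $\varnothing$.

### 2.2 Loop erasure and random forests

The loop erasure $\operatorname{LE}(\gamma)$ of a finite path is obtained by deleting each cycle as soon as it closes. Equivalently, start at the initial state and follow the last transition that $\gamma$ uses at each state, until the endpoint of $\gamma$ is reached. Retained transitions keep their rewards.

Choose one transition $f_s\sim K_s$ independently at every state, and condition on there being no cycle. Call the law of this forest $\mathsf W_K$. Let $\mathsf W_K^A$ be the law of the union of its branches from $A$. Wilson's algorithm samples $\mathsf W_K^A$ by running a trajectory from each state of $A$ in turn, stopping at $\varnothing$ or an earlier branch, and erasing its loops.

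### 2.3 A conservation law without coverage

Let $\psi(\eta,e)$ be a bounded measurable function of a self-avoiding path $\eta$, possibly empty, and a transition $e$ from its endpoint. Define

$$
G_\psi(\gamma)=\sum_{j<T}\psi\big(\operatorname{LE}(e_0,\dots,e_{j-1}),\,e_j\big).
$$

This is a return whose rewards may depend on the loop-erased history. Examples are the ordinary return, any bounded function of $\operatorname{LE}(\gamma)$, and the number of times a given cycle is erased.

**Proposition 1 (Conservation).** *For every $K$, $n$, $i$ and $\psi$,*

$$
\mathbb E^{\widehat K}_{x_i}\,G_\psi=\mathbb E\big[G_\psi(\gamma_i)\mid\mathcal T\big]. \tag{3}
$$

*In particular, $t\mapsto\mathbb E^{K^t}_{x_i}G_\psi$ is a martingale.*

The proof is in Subsection 5.2. For the ordinary return, (3) is the identity of Mou and Qian, whose correction vanishes at an initial state. The extension to loop-erased histories shows that the fitted model is as reliable as MC for a much larger class of statistics.

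## 3 The limit law and the time to collapse

### 3.1 A motivating example

Take one state, reward one per step, and termination probability $1/h$. If generation $t$ contains $B_t$ self-transitions, its TD value is $1+B_t/n$. Each new trajectory makes a geometric number of self-transitions with mean $B_t/n$. Hence

$$
B_{t+1}\mid B_t,Z_t\ \sim\ \operatorname{Poisson}(B_tZ_t), \tag{4}
$$

where the $Z_t$ are independent averages of $n$ standard exponential variables.

The chain $B_t$ is a nonnegative martingale and is eventually absorbed at zero. The TD value therefore has mean $h$ in every generation and converges to $1$. While $B_t$ is large, $\sqrt{B_t}$ shrinks in mean by about $\mathbb E\sqrt{Z_t}\approx1-1/(8n)$ per generation. Both features persist when cycles overlap arbitrarily and the visit counts have no closed recursion.

### 3.2 The limit law

**Theorem 1 (Refitting erases loops).** *For every $K$ and every $x_1,\dots,x_n$, the time $\tau$ is almost surely finite and*

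$$
K^\tau\sim\mathsf W_K^A .
$$

*For each $x\in A$, the unique trajectory of $K^\tau$ from $x$ has the law of $\operatorname{LE}(\gamma)$, where $\gamma$ is a trajectory of $K$ from $x$.*

The proof is in Subsection 5.1. We note three consequences.

First, the limit depends on the design only through the set $A$. Larger samples postpone the loss of loops but do not reduce it.

Second, let $\Delta$ be the expected reward on the erased loops of a true trajectory from $x\in A$. Then

$$
\mathbb E V_{K^t}(x)=V_K(x)\quad\text{for all }t,\qquad \mathbb E V_{K^\tau}(x)=V_K(x)-\Delta .
$$

For the exit time of planar simple random walk from a ball of radius $R$, the first quantity has order $R^2$. The second is $R^{5/4+o(1)}$, by the growth exponent of Kenyon (2000).

Third, the theorem covers the subgraph Bellman estimators of Mou and Qian. For $\mathcal G\supseteq A$, treat each excursion between visits to $\mathcal G$ as one transition. Our proof allows any mark in place of the reward, so this transition may record the whole excursion. Refitting then erases the loops of the trajectory watched on $\mathcal G$, and leaves the retained excursions intact. If $\mathcal G$ is a single initial state that is never revisited, the limit is a true trajectory. The choice of where to bootstrap thus decides which loops are lost.

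The limit law also settles a question about a *single* fit. Fix a state $s_0$ and a finite set of allowed transitions. Let $\mathcal K$ consist of all absorbing kernels that use only these transitions, on any state set containing $s_0$. For a bounded path statistic $\phi$, write $\Phi(K)=\mathbb E^K_{s_0}\phi(\gamma)$.

To model incomplete coverage, form the *$d$-fold star* of $K$: a new root leads uniformly to the state $s_0$ in one of $d$ disjoint copies of $K$. On the star, apply $\phi$ after the first step and ignore the copy index. Its mean from the root is still $\Phi(K)$.

**Corollary 1 (Which statistics adapt to incomplete coverage).** *With all trajectories started at $s_0$, the following are equivalent.*

1. *For some $n$, the estimator $\Phi(\widehat K)$ is unbiased on $\mathcal K$.*
2. *For every $n$, it is unbiased on $\mathcal K$.*
3. *$\Phi(K)=\mathbb E^K_{s_0}\phi(\operatorname{LE}(\gamma))$ for every $K\in\mathcal K$.*

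*If they hold, the plug-in estimate from $n$ trajectories on any star has mean squared error at most $\|\phi\|_\infty^2/n$. If they fail, then for some $K\in\mathcal K$ the plug-in estimate on the $n^3$-fold star converges in probability to a constant different from $\Phi(K)$.*

The proof is in Appendix B. As an example, take $h=2$ in Subsection 3.1. The probability of a return equal to one is $1/2$, but its plug-in estimate on these stars tends to $\mathbb E(1/T)=\log2$. The adaptivity of TD values therefore does not extend to return distributions.

### 3.3 An upper bound on the collapse time

**Theorem 2 (Time to collapse).** *There is a universal constant $C$ such that, for every $K$, every $x_1,\dots,x_n$ and every $t\ge0$,*

$$
\mathbb P(\tau>t)\le Ch\exp\Big\{-\frac{t}{8n+Cn^{3/4}}\Big\}. \tag{5}
$$

*Consequently, after enlarging $C$, we have $\mathbb E\tau\le(8n+Cn^{3/4})(\log h+C)$.*

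The proof is in Subsection 5.3. The bound involves neither the number of states nor any transition probability. A state may be visited far more than $n$ times per generation, so that its row is estimated very accurately. The time scale is nevertheless set by the number of trajectories.

For comparison, if no cycle is reachable from $A$, the usual Wright–Fisher calculation in Appendix B gives

$$
\mathbb P(\tau>t)\le nh\,(1-1/n)^{t-1},\qquad t\ge1. \tag{6}
$$

## 4 Lower bounds

Let all trajectories start at one state $s_0$, and put

$$
\lambda_n=\frac{n}{2(2n-1)^2}=\frac1{8n-8+2/n}.
$$

**Theorem 3 (Every cycle attains the constant eight).** *Fix $n\ge1$.*

*(a) If a cycle is reachable from $s_0$, then $\liminf_{t\to\infty}t^{-1}\log\mathbb P(\tau>t)\ge-\lambda_n$.*

*(b) Consider a line of $k$ states, started at the first, each of which repeats with probability $1/2$ and otherwise advances. Here $h=2k$, and for every $\delta\in(0,1)$,*

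$$
\mathbb P\big\{\tau>(1-\delta)\lambda_n^{-1}\log h\big\}\to1\qquad\text{as }k\to\infty .
$$

The proof is in Subsection 5.4. By part (a) and Theorem 2, the exponential tail rate is $(1+o(1))/(8n)$ for every MRP with a reachable cycle. By (6), it is at least $1/n$ for every other MRP. Part (b) shows that the largest possible $\mathbb E\tau$ at horizon at most $h$ is $(8+o(1))\,n\log h$, as $h\to\infty$ and then $n\to\infty$.

## 5 Proofs

The letters $c$ and $C$ stand for positive universal constants whose values vary between occurrences. The proof of Theorem 2 uses neither Theorem 1 nor Proposition 1.

### 5.1 Proof of Theorem 1

The theorem rests on the conservation of the forest law.

**Lemma 1.** *For every measurable set $H$ of forests, $\mathbb E\,\mathsf W^A_{\widehat K}(H)=\mathsf W^A_K(H)$.*

Assume the lemma and apply it to each $K^t$. Then $\mathsf W^A_{K^t}(H)$ is a bounded martingale. By Theorem 2, $\tau$ is finite, and for $t\ge\tau$ the martingale equals $\mathbf 1\{K^\tau\in H\}$. Bounded convergence gives $\mathbb P(K^\tau\in H)=\mathsf W_K^A(H)$. The statement about one branch follows from Lemma 3 below and the last-exit description of loop erasure. ∎

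#### 5.1.1 Proof of Lemma 1

Form a directed multigraph $\mathcal D$ on $\mathcal O\cup\{\varnothing\}$. Its edges are the labelled transitions and $n$ root edges $\rho_i:\varnothing\to x_i$. It is connected, and each vertex has equal indegree and outdegree.

Let $\widehat P$ be the transition matrix of $\widehat K$ on $\mathcal O$, and put $L=\operatorname{diag}(N)(I-\widehat P)$. Write $L_U$ for the principal submatrix on $U\subseteq\mathcal O$. By the matrix-tree theorem, $\det L_U$ counts the ways to choose one outgoing edge at each vertex of $U$ without forming a cycle. The empty determinant is one.

Precede each $\gamma_i$ by $\rho_i$, and join the trajectories in an independent uniform cyclic order. This gives an Euler circuit of $\mathcal D$. For an edge $e$ leaving $v$, read the circuit starting with $e$. Let $\mathsf t_e$ consist of the last edge leaving each vertex other than $v$.

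**Lemma 2 (Last exits given the bag).** *Given $\mathcal T$, the set $\mathsf t_e$ is uniform among the spanning trees of $\mathcal D$ oriented toward $v$. There are $\det L$ such trees.*

**Lemma 3 (Overwriting).** *Let $f\sim\mathsf W_K$, and run an independent trajectory from any state $x$. At every visited state, replace $f_s$ by the last transition used there. The result has law $\mathsf W_K$.*

Both lemmas are forms of classical facts, and Appendix A proves them.

By Lemma 2, the forest $\mathsf t_{\rho_1}$, with labels forgotten, has conditional law $\mathsf W_{\widehat K}$ given $\mathcal T$. The union of its branches from $A$ therefore has unconditional law $\mathbb E\,\mathsf W^A_{\widehat K}$.

Now take an independent $f\sim\mathsf W_K$. Overwrite it by the $n$ trajectories in the order read from $\rho_1$, which is independent of the trajectories. By Lemma 3, the result has law $\mathsf W_K$. It agrees with $\mathsf t_{\rho_1}$ on $\mathcal O$, and its branches from $A$ stay in $\mathcal O$ until termination. The same union of branches thus has law $\mathsf W^A_K$. ∎

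### 5.2 Proof of Proposition 1

Condition on $\mathcal T$. Fix a self-avoiding labelled path $\eta$ through $y_0=x_i,y_1,\dots,y_k\in\mathcal O$, and a labelled transition $e$ leaving $y_k$. Put $U_j=\mathcal O\setminus\{y_0,\dots,y_{j-1}\}$. By linearity, it suffices to prove (3) for the number of steps at which the loop-erased history is $\eta$ and the next transition is $e$. We show that both sides equal

$$
\det L_{U_{k+1}}\big/\det L. \tag{7}
$$

*The observed trajectory.* Read the Euler circuit from $e$. The reading ends with the root edge of the trajectory containing $e$, followed by the part of that trajectory before $e$. The branch of $\mathsf t_e$ from $\varnothing$ is therefore this root edge followed by the loop erasure of that part.

Hence $\gamma_i$ uses $e$ with loop-erased history $\eta$ exactly when $\mathsf t_e$ contains $\rho_i$ and $\eta$. Completing these edges to a tree means choosing cycle-free outgoing edges on $U_{k+1}$. Lemma 2 gives (7).

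*A simulated trajectory.* We use the standard loop decomposition (Lawler and Limic, 2010, Chapter 9). A path with loop erasure $\eta$ splits uniquely into closed paths at $y_0,\dots,y_k$, separated by the edges of $\eta$. The closed path at $y_j$ is arbitrary subject to staying in $U_j$.

The total weight of these closed paths, times the probability $1/N_{y_j}$ of the prescribed next edge, is

$$
\frac{\big((I-\widehat P_{U_j})^{-1}\big)_{y_jy_j}}{N_{y_j}}=\big(L_{U_j}^{-1}\big)_{y_jy_j}=\frac{\det L_{U_{j+1}}}{\det L_{U_j}} .
$$

The product over $j=0,\dots,k$ is (7). ∎

### 5.3 Proof of Theorem 2

Colour the labelled transitions of generation one red or blue by independent fair coins. Every later transition is a copy of a uniformly chosen transition at the same state in the preceding generation. Let it inherit that colour. Write $a_t^x$ and $b_t^x$ for the red and blue counts at $x$ in generation $t$.

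If $\tau>t$, some state has two transitions with different first-generation ancestors. The coins are independent of the ancestry, so

$$
\mathbb P(\tau>t)\le2\sum_x\mathbb P(a_t^xb_t^x>0). \tag{8}
$$

Two effects drive one colour out. If a colour is scarce, the ratio of the counts fluctuates. If both are plentiful, trajectories must return to $x$ repeatedly, and the total count fluctuates. We combine these effects in one potential:

$$
g(z)=\begin{cases}z/2,&0\le z\le3,\\ \sqrt{z-3/4},&z\ge3,\end{cases}
\qquad
\Psi(a,b)=\min\Big\{\frac{\sqrt{ab}}n,\ g\Big(\frac{a+b}n\Big)\Big\}.
$$

Both functions are concave. Put $\varepsilon=n^{-1/4}/2$.

In the next three lemmas, condition on the coloured process up to a generation $t\ge1$. Fix a state $x$ with counts $a,b\ge1$. Primes refer to the next generation.

**Lemma 4 (Contraction).** *With $\varrho=1-1/(8n+Cn^{3/4})$,*

$$
\mathbb E\,\Psi(a',b')^{1-\varepsilon}\le\varrho\,\Psi(a,b)^{1-\varepsilon}.
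$$

**Lemma 5 (Extinction).** *The probability that both colours remain at $x$ after $n$ more generations is at most $C\Psi(a,b)^{1-\varepsilon}$.*

Assume these lemmas. A lost colour never returns, so both also hold when $ab=0$. In generation one, $\Psi\le N_x/n$. Since $N_x$ is an integer and $n^\varepsilon\le C$,

$$
\sum_x\mathbb E\,\Psi(a_1^x,b_1^x)^{1-\varepsilon}\le n^{\varepsilon}\sum_x\frac{\mathbb EN_x}{n}\le Ch .
$$

Thus (8) gives $\mathbb P(\tau>t+n)\le Ch\varrho^{t-1}$ for $t\ge1$. As $\varrho^{-n-1}\le C$ and $h\ge1$, this proves (5) for all $t$. Summing the tail, capped at one, bounds $\mathbb E\tau$. ∎

#### 5.3.1 Proof of Lemma 4

Let $p_i$ be the probability that the next trajectory from $x_i$ visits $x$. Define

$$
N=a+b,\qquad X=\frac{a'}a,\qquad Y=\frac{b'}b,\qquad u=\frac1a+\frac1b,\qquad w=\frac1{\sum_ip_i}\ge\frac1n .
$$

We need one elementary inequality. Put $\chi(\xi)=1+\xi/2-\xi^2/(8+4|\xi|)$. For $\xi\ge-1$,

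$$
\sqrt{1+\xi}=1+\frac\xi2-\frac{\xi^2}{2(1+\sqrt{1+\xi})^2}\le\chi(\xi). \tag{9}
$$

If $\mathbb E\xi=0$, $\mathbb E\xi^2\ge v$ and $\|\xi\|_3\le C\sqrt v$, Cauchy–Schwarz gives

$$
\mathbb E\chi(\xi)\le1-\frac{(\mathbb E\xi^2)^2}{8\mathbb E\xi^2+4\mathbb E|\xi|^3}\le1-\frac v{8+C\sqrt v}. \tag{10}
$$

The last fraction increases with $v$.

**Lemma 6 (Moments of the next counts).** *We have $\mathbb EX=\mathbb EY=1$. If $w\le2$, then:*

*(a) $\operatorname{Var}(N'/N)\ge w-1/N$ and $\|N'/N-1\|_3\le C\sqrt w$;*

*(b) $\mathbb E\sqrt{XY}\le1-u/(8+C\sqrt{u+w})$;*

*(c) if also $w\ge4u$, then $\mathbb E\sqrt{(X+Y)/2}\le1-cw$.*

The proof is in Appendix A. Write $\Psi$ and $\Psi'$ for the current and next potentials, and put $z=N/n$ and $z'=N'/n$. There are four cases.

**1. The state is likely to be missed: $w>2$.** Here $\mathbb P(N'>0)\le\sum_ip_i<1/2$. Concavity gives $\mathbb E\Psi'\le\Psi$. By Hölder's inequality,

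$$
\mathbb E(\Psi'/\Psi)^{1-\varepsilon}\le2^{-\varepsilon}\le1-\varepsilon/2\le\varrho .
$$

From now on assume $w\le2$.

**2. Both colours are plentiful: $\Psi=g(z)<\sqrt{ab}/n$.** Since $\sqrt{ab}/n\le z/2$, we have $z>3$. Put $\xi=(z'-z)/(z-3/4)$. We claim that

$$
g(z')\le g(z)\,\chi(\xi)\qquad\text{for all }z'\ge0. \tag{11}
$$

For $z'\ge1$, we have $g(z')\le\sqrt{z'-3/4}=g(z)\sqrt{1+\xi}$, and (9) applies.

On $0\le z'\le1$, the ratio $g(z')/g(z)$ is linear in $z'$. The function $1+\xi/2-\xi^2/8$ is concave and at most $\chi(\xi)$, so it suffices to compare it with the ratio at the endpoints. At $z'=1$, the ratio is $\sqrt{1+\xi}$ with $\xi\le0$, and the identity in (9) gives the comparison. At $z'=0$, the ratio is zero and $-4/3\le\xi\le0$, so the quadratic is at least $1/9$. This proves (11).

By Lemma 6(a) and $nw\ge1$,

$$
\mathbb E\xi^2\ge\frac{N^2w-N}{(N-3n/4)^2}\ge w\,\frac{z(z-1)}{(z-3/4)^2}\ge w .
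$$

Also $|\xi|\le\frac43|N'/N-1|$, so $\|\xi\|_3\le C\sqrt w$. Now (10), (11) and $w\ge1/n$ give

$$
\mathbb E\Psi'/\Psi\le1-\frac1{8n+C\sqrt n}. \tag{12}
$$

In the remaining cases $\Psi=\sqrt{ab}/n$, so $\Psi'/\Psi\le\sqrt{XY}$. Moreover $\sqrt{ab}/n\le g(z)\le\sqrt z$, which implies $u\ge1/n$.

**3. The colour ratio fluctuates enough: $w\le4\sqrt n\,u$.** Lemma 6(b) gives

$$
\mathbb E\Psi'/\Psi\le1-\frac u{8+Cn^{1/4}\sqrt u}\le1-\frac1{8n+Cn^{3/4}}. \tag{13}
$$

Jensen's inequality and $(1-\delta)^{1-\varepsilon}\le1-(1-\varepsilon)\delta$ turn (12) and (13) into the required bound, with a larger $C$.

**4. Few trajectories reach the state: $w>4\sqrt n\,u$.** Then $w\ge4u$ and $w\ge4/\sqrt n$. Put $M=(X+Y)/2$, so that $M\ge\Psi'/\Psi$. The weighted AM–GM inequality gives $M^{1-\varepsilon}\le(1-2\varepsilon)M+2\varepsilon\sqrt M$. By Lemma 6(c),

$$
\mathbb E(\Psi'/\Psi)^{1-\varepsilon}\le1-2c\,\varepsilon w\le1-cn^{-3/4}.
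$$

This is at most $\varrho$ once the constant in $\varrho$ is large enough. ∎

#### 5.3.2 Proof of Lemma 5

While $ab>0$, the quantity $\sqrt{ab}+\mathbf 1\{ab>0\}$ decreases in conditional mean by at least a universal constant. If $w>2$, the first term does not increase in mean and the second loses at least $1/2$. If $w\le2$, Lemma 6(b) and $u\le2$ show that the first term loses at least $cu\sqrt{ab}\ge2c$.

By optional stopping, the expected time until a colour is lost is at most $C\sqrt{ab}$. The probability that both colours last $n$ generations is therefore at most $C\min\{1,\sqrt{ab}/n\}$. If $\Psi\ne\sqrt{ab}/n$, then $z>3$ and $\Psi>1$. In either case $\min\{1,\sqrt{ab}/n\}\le\Psi^{1-\varepsilon}$. ∎

### 5.4 Proof of Theorem 3

Both parts reduce to the one-state example.

**Lemma 7 (Survival of one loop).** *From every positive initial value, the chain (4) satisfies $\liminf_{t}t^{-1}\log\mathbb P(B_t>0)\ge-\lambda_n$.*

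For (a), take a shortest path from $s_0$ to a state $y$ lying on a cycle. Its earlier states lie on no cycle, so they cannot be reached from $y$. Choose a simple cycle through $y$ and a self-avoiding path from $y$ to $\varnothing$. Keep the part of that path after its last state $y^*$ on the cycle.

In the union of these three pieces, $y^*$ has two successors and every other state has one. With positive probability, generation one uses only these edges and takes the cycle edge at $y^*$ at least once. From then on, the exit edge at $y^*$ has count $n$, and the count of the cycle edge follows (4). The model has not collapsed while that count is positive. Lemma 7 proves (a).

For (b), the self-transition counts at the $k$ states are independent copies of (4) with $B_0=n$. By Lemma 7, each survives to generation $\lfloor(1-\delta)\lambda_n^{-1}\log h\rfloor$ with probability at least $h^{-1+\delta-o(1)}$. Since $k=h/2$, at least one survives with probability tending to one. ∎

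#### 5.4.1 Proof of Lemma 7

Put $\beta=2n/(2n-1)$, and let $\mathbb Q$ be the law of (4) with $Z_t$ replaced by $\beta Z_t$. By data processing, each step has relative entropy at most

$$
D_{\rm KL}(\beta Z\,\|\,Z)=n(\beta-1-\log\beta)\le\lambda_n .
$$

The digamma inequality $\Gamma'(n)/\Gamma(n)>\log(n-1/2)$ says that $\mathbb E\log(\beta Z)>0$. Hence $\mathbb E(\beta Z)^{-\theta}<1$ for some $\theta\in(0,1)$. A Poisson variable $J$ of mean $y$ satisfies $\mathbb E(1+J)^{-1}\le1/y$. By Jensen's inequality, for all $b$ at least some integer $b_0\ge1$,

$$
\mathbb E^{\mathbb Q}_b(1+B_1)^{-\theta}\le b^{-\theta}\,\mathbb E(\beta Z)^{-\theta}\le(1+b)^{-\theta}.
$$

Stop the chain when it falls below $b_0$. Optional stopping shows that, under $\mathbb Q_b$, it survives forever with probability at least $q_b=1-(b_0/(1+b))^\theta$. Data processing for the event $\{B_t>0\}$ now gives

$$
t\lambda_n\ge q_b\log\frac1{\mathbb P_b(B_t>0)}-\log2 .
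$$

Every $b$ can be reached in one step from every positive state. The lower limit in the lemma is therefore at least $-\lambda_n/q_b$. Let $b\to\infty$. ∎

## 6 Discussion and conclusion

The model fitted by TD conserves Wilson's forest law and the mean of every reward that depends on the loop-erased history. Under repeated refitting, the bounded conserved quantities determine the limit. The reward earned on loops is also conserved in mean, but it is carried by increasingly rare runs and eventually vanishes almost surely. This reconciles the unbiasedness of TD with the loss in (1).

Our exact identities concern values and paths from the initial states, for an unsmoothed fit that receives no fresh data. We have identified the tail exponent of $\tau$ to leading order in $n$, and its exact value at fixed $n$ remains open. It would also be useful to know how much real data must be added to each generation to keep the loops.

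## Appendix A. Omitted proofs from Section 5

### A.1 Proof of Lemma 2

An *assembly* arranges all labelled transitions into $n$ trajectories starting at $x_1,\dots,x_n$. The joint law of the bag and the observed assembly is

$$
\prod_s\frac1{N_s!}\prod_{j\le N_s}K_s(de_{s,j}),
$$

which does not depend on the assembly. The assembly is therefore uniform given $\mathcal T$, as in Mou and Qian (2024). Assemblies together with cyclic orders correspond bijectively to Euler circuits of $\mathcal D$, so the circuit is uniform too.

The BEST correspondence (Stanley, 1999, Section 5.6) states that, for circuits read from a fixed edge leaving $v$, the last exits form a spanning tree oriented toward $v$. Each such tree arises from exactly $\prod_y(\operatorname{outdeg}(y)-1)!$ circuits. Thus $\mathsf t_e$ is uniform, and the number of trees does not depend on $v$. For $v=\varnothing$ that number is $\det L$. ∎

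### A.2 Proof of Lemma 3

Give $\varnothing$ a deterministic transition to $x$. Consider pairs $(f,v)$ in which $f$ assigns a transition to every vertex of $\mathcal S\cup\{\varnothing\}$, has exactly one cycle, and has $v$ on that cycle. Equip these pairs with the finite measure given by the product of the kernels and counting measure in $v$.

Two operations preserve this measure:

- Resampling $f_v$ from $K_v$. The condition on $(f,v)$ says only that the other transitions form a tree oriented toward $v$.
- Moving $v$ one step along the cycle.

Alternating these operations makes $v$ follow the Markov chain and leave behind its last transition at each visited state. The restriction of a finite invariant measure to a set is invariant for the first-return chain. On $\{v=\varnothing\}$, this restriction is proportional to $\mathsf W_K$, and one return performs the stated overwriting. ∎

### A.3 Proof of Lemma 6

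Let $P$ be the current empirical transition matrix, $F=(I-P)^{-1}$, and $\kappa_s=\#\{i:x_i=s\}$. Counting arrivals gives $N_s=\kappa_s+\sum_yN_yP(y,s)$. Hence $\sum_iF(x_i,x)=N$, that is, $\mathbb EN'=N$. Each visit selects red with probability $a/N$ given the past, so $\mathbb EX=\mathbb EY=1$.

(a) Put $m=F(x,x)$. Since $F(x_i,x)=p_im$, we have $m=Nw$. Given that a trajectory visits $x$, its number of visits is geometric with mean $m$, second moment $2m^2-m$ and third moment at most $6m^3$. Therefore

$$
\operatorname{Var}N'=\sum_ip_i\,(2m^2-m-p_im^2)\in\big[N^2w-N,\ 2N^2w\big].
$$

The third moments of the $n$ summands of $N'/N$ add up to at most $6w^2$. Rosenthal's inequality gives $\mathbb E|N'/N-1|^3\le C(w^{3/2}+w^2)\le Cw^{3/2}$.

(b) Put $D=X-Y$ and $M=(X+Y)/2$. Reveal the trajectories one after another. Each visit to $x$ adds $1/a$ to $D$ with probability $a/N$, and adds $-1/b$ otherwise. Thus $D$ is the final value of a mean-zero martingale with quadratic variation $X/a+Y/b$. In particular, $\mathbb ED^2=u$.

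The ratio $N'/N$ lies between $X$ and $Y$. Hence $\|X\|_2,\|Y\|_2\le1+\sqrt{2w}+\sqrt u\le C$, and $|M-N'/N|\le|D|/2$. Burkholder's inequality and part (a) give

$$
\|D\|_3^2\le C\,\|X/a+Y/b\|_{3/2}\le Cu,\qquad\|M-1\|_3\le C\sqrt{u+w}.
$$

By Hölder's inequality, $\mathbb E[D^2M]\le u(1+C\sqrt{u+w})$. With the convention $0/0=0$,

$$
\sqrt{XY}=M-\frac{D^2}{2(\sqrt X+\sqrt Y)^2}\le M-\frac{D^2}{8M}.
$$

Cauchy–Schwarz gives $\mathbb E[D^2/M]\ge u^2/\mathbb E[D^2M]$, which proves (b).

(c) If $w\ge4u$, then $1/N\le u/4\le w/16$. Consequently,

$$
\|M-1\|_2\ge\sqrt{15w/16}-\sqrt u/2\ge\sqrt w/2,\qquad\|M-1\|_3\le C\sqrt w .
$$

Apply (9) and (10) with $\xi=M-1$ and $v=w/4$. ∎

## Appendix B. Proofs of the remaining results

### B.1 Proof of Corollary 1

Condition 3 applies to $\widehat K\in\mathcal K$ as well as to $K$. It therefore implies condition 2 by Proposition 1, and condition 2 implies condition 1. Under condition 1, $\Phi(K^t)$ is a bounded martingale for the given $n$. Theorem 1 then yields

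$$
\Phi(K)=\mathbb E\,\Phi(K^\tau)=\mathbb E^K_{s_0}\phi(\operatorname{LE}(\gamma)),
$$

which is condition 3.

On a star, let $n_j$ trajectories enter copy $j$, with empirical kernel $\widehat K_j$. The plug-in estimate is $\sum_{j:n_j>0}(n_j/n)\Phi(\widehat K_j)$.

Under condition 3, this equals the plug-in estimate for $\phi\circ\operatorname{LE}$. By Proposition 1, it is the conditional expectation of $n^{-1}\sum_i\phi(\operatorname{LE}(\gamma_i))$ given the bag. Conditional Jensen gives the error bound.

If the conditions fail, choose $K$ for which the one-trajectory plug-in estimate is biased. On the $n^3$-fold star, all trajectories enter different copies with probability tending to one. Given this event, the estimate is an average of $n$ independent one-trajectory estimates. It converges to their common mean, which differs from $\Phi(K)$. ∎

### B.2 Proof of inequality (6)

Use the colouring of Subsection 5.3. Without cycles, $N'\le n$, and given $N'$ the count $a'$ is binomial with parameters $N'$ and $a/N$. With $0/0=0$,

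$$
\mathbb E\,\frac{a'b'}{N'}=\frac{ab}{N^2}\,\mathbb E(N'-1)_+\le\Big(1-\frac1n\Big)\frac{ab}N .
$$

The ratio $ab/N$ is at most $N/4$, and it is at least $1/2$ when both colours are present. Iterating from generation one, and using (8) and $\sum_x\mathbb EN_x=nh$, gives (6). ∎
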